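# CONVEX CONSTRAINTS WITHOUT MULTIPLIER BOUNDS: RANDOMIZED LOWER BOUNDS OF EVERY ORDER IN HIGH DIMENSION, AND A FILTER TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filter methods avoid the penalty parameter, which amounts to a bound on the Lagrange multipliers. We study the cost of having no such bound. Consider convex programs whose functions have $L$-Lipschitz $p$th derivatives and which have a solution of norm at most $R$. Without constraints, accuracy $\varepsilon$ takes $O(K)$ evaluations, where $K=(LR^{p+1}/\varepsilon)^{2/(3p+1)}$. We prove that with constraints, for every $p\ge1$, large $K$ and sufficiently high dimension, even randomized methods need $\Omega(K(\log K)^{2p/(3p+1)})$ evaluations. The hard problems have many constraints and very large coefficients. With two constraints and a quadratic objective of moderate size, the bound holds with $\log\log\log K$ in place of $\log K$. Conversely, a filter trust region method that knows $L$ and $R$ and solves its subproblems exactly needs $O(K\log^2K)$ evaluations, with no penalty parameter, restoration phase or constraint qualification.

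AMS Mathematics Subject Classification: 90C25, 90C55, 90C60.
*Key words and phrases*: Filter, Inequality constraints, Oracle complexity, Randomized methods, High order methods.

## 1. Introduction

We study the program

$$\min\ f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,m,\tag{1}$$

where $f,c_i:\mathbb R^n\to\mathbb R$ are convex and have $L$-Lipschitz $p$th derivatives. Suppose that some solution has norm at most $R$, and let $f^*$ be the optimal value. A point is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $c_i(x)\le\varepsilon$ for all $i$. Put

$$K=(LR^{p+1}/\varepsilon)^{2/(3p+1)}.$$

Fletcher and Leyffer [2] introduced filters to free SQP methods from the choice of a penalty parameter. Wang and Pu [1] combined a nonmonotone filter with two trust region subproblems of Burke–Han type [3], so as to remove the restoration phase as well. Their analysis, which is for nonconvex problems, still assumes bounded multipliers. This raises a basic question. If nothing is assumed about the multipliers, can a constrained problem be solved as quickly as an unconstrained one?

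In the convex case the question is precise. For $m=0$, $O(K)$ evaluations suffice [4, 5, 6]. This is optimal for deterministic methods [7, 8], and Garg et al. [9] extended the lower bound for all $p$ to randomized methods, up to logarithmic factors.

With constraints and $p=1$, Zhang and Lan [10] obtained the order $\varepsilon^{-1/2}$, with a constant that depends on an optimal multiplier. Deng, Lan and Lin [11] obtained $O(K)$ when $f^*$ is known. When it is unknown, their bounds contain a multiplier or a logarithmic factor. The bisection method of Zhang et al. [12] loses the logarithm of the initial objective range divided by $\varepsilon$; see also [4, Section 2.3.5]. High order methods that cover (1) are studied in [13]. We know of no published lower bound in terms of $L,R,\varepsilon$ that exceeds the unconstrained one.

Our main result is a negative answer, for every order $p$ and for randomized methods. For large $K$ and in sufficiently high dimension,

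$$\Omega\big(K(\log K)^{2p/(3p+1)}\big)$$

evaluations are necessary (Theorem 2). In particular, this applies to SQP methods with exact Hessians. The hard problems satisfy Slater's condition, but they have many linear constraints and very large coefficients. Theorem 3 shows that an unbounded, triply logarithmic loss remains with two constraints and a quadratic objective of moderate size.

We also show that the loss is at most polylogarithmic, however badly the problem is scaled. A filter method that knows $L$ and $R$, built on exactly solved subproblems of the type used in [1], needs $O(K\log^2K)$ evaluations (Theorem 1). The exact power of the logarithm is left open.

Several tools are borrowed. The lower bound uses Nemirovski's maximum of affine functions [7], local smoothing [14], repeated averaging [15] and random orthonormal directions [16]. Its new ingredient is a randomly marked tree of such functions, arranged so that one evaluation cannot usefully explore many depths at once. The algorithm uses Nesterov's coupling of two sequences [4], projections onto linearized level sets as in [11], steps in small balls as in [17], and a second evaluation as in [18].

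Section 2 collects preliminaries. Section 3 describes the algorithm and Section 4 proves its convergence. Section 5 constructs the hard problems and proves the main results.

## 2. Preliminaries

Norms are Euclidean unless indicated otherwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$.

**Assumptions:**

**A1.** The functions $f,c_1,\dots,c_m$ are convex and $p$ times continuously differentiable on $\mathbb R^n$. Their $p$th derivatives are $L$-Lipschitz, where $L>0$.

**A2.** Problem (1) has a solution $x^*$ with $\|x^*\|\le R$.

A *query* at $x\in\mathbb R^n$ returns the values and the derivatives up to order $p$ of all the functions. A method chooses its queries and its output from earlier answers and its own random bits. Only queries are counted.

Write $\ell[\varphi,w](w')=\varphi(w)+\nabla\varphi(w)^T(w'-w)$. Let $\varphi$ satisfy A1, let $T$ be its Taylor polynomial of degree $p$ at $y$, and let $B$ be the ball of radius $\delta>0$ about $y$. On $B$ we have $|\varphi-T|\le L\delta^{p+1}/(p+1)!$ and $\|\nabla\varphi-\nabla T\|\le L\delta^p/p!$. Hence

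$$|\ell[\varphi,w](w')-\ell[T,w](w')|<3L\delta^{p+1}\qquad(w,w'\in B).\tag{2}$$

The algorithm stores numbers, called *keys*, in a 2–3 tree [19]. This is a search tree with one or two keys per node, in which all search paths have equal length. A search ends in a *gap* between consecutive keys, with $\pm\infty$ as the outer boundaries. A new key enters the bottom node at its gap. A node with three keys splits and passes its middle key upward. Bottom nodes have height 1. The height of a key never decreases, and a tree with $S$ keys has height at most $\log_2(S+1)$.

The lower bound needs a smoothing whose constants do not depend on the dimension.

**Lemma 1.** Let $U$ be the sum of $p$ independent random vectors, each having independent coordinates with density $\phi(u)=2\sin^2(\pi u)$ on $[0,1]$. If $\Phi$ is convex and $\gamma$-Lipschitz, then $\bar\Phi(x)=E\,\Phi(x+U)$ is convex and $C^p$, and its $j$th derivative is $(2\pi)^j\gamma$-Lipschitz for $0\le j\le p$.

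*Proof.* Convexity is clear. Let $\chi$ be the product density of one summand. It is $C^1$ and has compact support. Under $\phi$, the ratio $\phi'/\phi$ has mean zero and variance $4\pi^2$. By independence and the Cauchy–Schwarz inequality,

$$\|\partial_d\chi\|_{L^1}=E\Big|\sum_i d_i\,\phi'(u_i)/\phi(u_i)\Big|\le2\pi\|d\|.$$

Now $\bar\Phi$ is the convolution of $\Phi$ with $p$ reflected copies of $\chi$. Let each of the $j$ directional derivatives fall on a different copy. □

## 3. Description of algorithm

The method keeps two filters. Their entries consist of a *level* $t$, a counter and a point.

- An entry $(t,a,x)$ of the primal filter $\mathcal P$ records $a$ accelerated steps toward a feasible point of value at most $t$.
- An entry $(t,b,z)$ of the dual filter $\mathcal D$ records $b$ steps that approach $x^*$ if $f^*<t$.

Fix an integer $k\ge2$, and put $\Delta=R/\sqrt k$ and $H=\lceil2\log_2k\rceil+4$. For $t^-\le t^+$, the operation $\operatorname{Probe}(t^-,t^+)$ is defined as follows.

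Among the primal entries of level at most $t^-$, take one with the largest counter $a$, and let $x$ be its point. Among the dual entries of level at least $t^+$, take one with the largest counter $b$, and let $z$ be its point. Set

$$\tau=\frac{p+1}{a+p+1},\qquad y=(1-\tau)x+\tau z,\qquad\eta=3L(\tau\Delta)^{p+1},\qquad\beta_i=(1-\tau)c_i(x)+\eta.$$

Query $y$, and let $T_0,T_1,\dots,T_m$ be the Taylor polynomials of $f,c_1,\dots,c_m$ there. With $B=\{w:\|w-y\|\le\tau\Delta\}$, compute

$$\zeta=\min_{w\in B}\max\{0,\ T_1(w)-\beta_1,\dots,T_m(w)-\beta_m\},\tag{3}$$

$$x^+\in\operatorname{argmin}\{T_0(w):\ w\in B,\ T_i(w)\le\beta_i+\zeta\ \ (1\le i\le m)\}.\tag{4}$$

As in [1], the first subproblem makes the second consistent. Both are convex for $p\le2$. For all $p$ we take global solutions. Define

$$s=\begin{cases}\big(T_0(x^+)-\eta-(1-\tau)f(x)\big)/\tau,&\zeta=0,\\+\infty,&\zeta>0.\end{cases}$$

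Query $x^+$. Let $Q$ be the polyhedron of all $v$ for which $w=(1-\tau)x+\tau v$ satisfies

$$\ell[f,x^+](w)\le(1-\tau)f(x)+\tau s,\qquad\ell[c_i,x^+](w)\le(1-\tau)c_i(x)\quad(1\le i\le m).$$

Let $z^+$ be the projection of $z$ onto $Q$, or $z^+=z$ if $Q$ is empty. Add $(\min\{t^+,s\},b+1,z^+)$ to $\mathcal D$. If $s<\infty$, add $(\max\{t^-,s\},a+1,x^+)$ to $\mathcal P$. Return $s$.

**Algorithm F**

**Step 0.** Set $\mathcal P=\{(-\infty,0,0)\}$ and $\mathcal D=\{(+\infty,0,0)\}$. Start with an empty 2–3 tree.

**Step 1.** Descend from the root. At each node, call $\operatorname{Probe}(t,t)$ for its keys $t$ from left to right, until a call returns $s\le t$. Take the branch just left of that key. If there is no such key, take the rightmost branch.

**Step 2.** At the gap reached, with boundaries $t^-$ and $t^+$, let $s=\operatorname{Probe}(t^-,t^+)$. Insert the median of $t^-,s,t^+$ into this gap.

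**Step 3.** If the tree has fewer than $(3H+2)k$ keys, go to Step 1.

**Step 4.** Among the primal entries with $a\ge k$, return the point of one with the lowest level.

The method is nonmonotone, since neither $f$ nor the constraint violation is required to decrease.

## 4. Global convergence

Throughout this section A1 and A2 hold. Put $E_a=6(p+1)^{p+1}L\Delta^{p+1}(a+p)^{-p}$.

**Lemma 2.** (i) Every $(t,a,x)\in\mathcal P$ with $a\ge1$ satisfies $f(x)\le t+E_a$ and $c_i(x)\le E_a$ for all $i$.

(ii) Every $(t,b,z)\in\mathcal D$ with $t>f^*$ satisfies $\|z-x^*\|^2\le R^2-b\Delta^2$. In particular, $b\le k$.

*Proof.* We use induction on the number of probes.

(i) If $s<\infty$, then (2) and (4) give

$$f(x^+)\le(1-\tau)f(x)+\tau s+2\eta,\qquad c_i(x^+)\le(1-\tau)c_i(x)+2\eta.$$

With $u=a+p+1$, Bernoulli's inequality gives $1-\tau\le(1-1/u)^{p+1}$. Therefore $(1-\tau)(u-1)^{-p}+u^{-p-1}\le u^{-p}$, that is, $(1-\tau)E_a+2\eta\le E_{a+1}$. The new level is at least $s$ and at least the old level, so the claim follows. For $a=0$ we have $\tau=1$, and no hypothesis on $x$ is needed.

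(ii) Suppose that $v\in Q$ and $\|v-z\|\le\Delta$. Then $w=(1-\tau)x+\tau v$ lies in $B$. By (2), $\ell[T_i,x^+](w)<\beta_i$ for all $i\ge1$. If $\zeta=0$, then also $\ell[T_0,x^+](w)<T_0(x^+)$. A short step from $x^+$ toward $w$ now contradicts (3) if $\zeta>0$, and contradicts (4) if $\zeta=0$. Hence every point of $Q$ is farther than $\Delta$ from $z$.

If $f^*<\min\{t^+,s\}$, convexity gives $x^*\in Q$. The projection then satisfies $\|z^+-x^*\|^2\le\|z-x^*\|^2-\Delta^2$, and the induction hypothesis applies to $z$. □

**Lemma 3.** At Step 4 some primal entry has $t\le f^*$ and $a\ge k$.

*Proof.* Since $(3H+2)k+1\le16k^2\le2^H$, the tree has height at most $H$. Call a key *low* if it is at most $f^*$, and *high* otherwise. One gap, the *critical gap*, separates the low keys from the high keys. We assign a type to each pass through Steps 1 and 2.

Case 1. The search ends left of the critical gap. Consider the node at which the paths to the two gaps separate, and let $j$ be its height. There a low key $t$ returned $s\le t$, which created a primal entry of level $t$. This key is the last or the second last low key of height at least $j$. The type records $j$ and which of the two it is.

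Case 2. The search ends right of the critical gap. At the separating node, of height $j$, the first high key $t$ of height at least $j$ returned $s>t$. This created a dual entry of level $t$. The type records $j$.

Case 3. The search ends in the critical gap. If the new key is low, it is the level of the new primal entry and becomes the last low key. Otherwise it is the level of the new dual entry and becomes the first high key. These are two further types.

There are $2H+1$ primal types and $H+1$ dual types. Keys are never removed and never lose height. So, within a primal type, the level created by one pass is at most the argument $t^-$ of the corresponding probe in the next pass of that type. The counters therefore increase strictly along the passes of that type. The same holds for each dual type, with the inequality reversed.

By Lemma 2(ii), each dual type occurs at most $k$ times. Thus at least $(2H+1)k$ passes have a primal type, and some primal type occurs at least $k$ times. □

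**Theorem 1.** Under A1 and A2, Algorithm F makes at most $2(2H+1)(3H+2)k$ queries and returns a point $x$ with

$$\max\{f(x)-f^*,\,c_1(x),\dots,c_m(x)\}\le6(p+1)^{p+1}LR^{p+1}k^{-(3p+1)/2}.$$

Hence, for $K\ge2$, an $\varepsilon$-solution is found with $O(K\log^2K)$ queries.

*Proof.* A pass makes at most $2H+1$ probes, each with two queries. The error bound follows from Lemmas 2 and 3. □

## 5. Hard test problems

We construct a random problem, drawn independently of the method. Its main constraint is organized along a binary tree. Each node has a variable that switches off the constraint pieces below it, and the objective permits this only at or below *marked* nodes. Marks are rare, and learning the mark of a node is expensive.

**The tree.** Let $r=2^G$. Take the complete binary tree with depths $0,\dots,2r-2$. It has $\nu<4^r$ nodes. Node $v$ corresponds to a dyadic interval $I_v=[a_v,b_v)\subseteq[0,1)$. The leaf intervals have length $h\ge1/\nu$. Put $\kappa=3p+6$ and choose $\rho$ with

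$$\rho\ge2^{20r},\qquad\rho\ge2\kappa\nu^2.\tag{5}$$

Divide the depths, starting from the root, into groups $g=0,\dots,G$. Group $g$ contains $d_g=r2^{-g}$ depths. Set

$$\rho_g=8^g\rho,\qquad q_g=\min\{1,7/d_g\},\qquad\Lambda=1/\rho_G=1/(\rho r^3).$$

Mark each node of group $g$ independently with probability $q_g$. Thus all leaves are marked. An *ancestor* of a node lies strictly above it. A node is *uncovered* if it has no marked ancestor.

Write $u\prec v$ for preorder, and define

$$\mathcal A(v)=\{u\prec v:\ \text{every marked node among }u\text{ and its ancestors is an ancestor of }v\}.$$

The *label* $j(v)$ is an integer with $\nu$ digits in base 3. The digits are indexed by the nodes in preorder, the most significant first. The digit at $v$ is 1. The digit at $u$ is 2 if $u\prec v$, $u$ is marked, and $u$ is not an ancestor of $v$. All other digits are 0. Thus $1\le j(v)<J:=3^\nu$.

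**Lemma 4.** (i) $\mathcal A(v)$ and $j(v)$ depend only on the marks of nodes $u$ with $b_u\le a_v$.

(ii) Let $u\prec v$. Then $j(u)>j(v)$ if $u\in\mathcal A(v)$, and $j(u)<j(v)$ otherwise.

(iii) If $v'$ is a descendant of $v$, then $\mathcal A(v)\subseteq\mathcal A(v')$, and the difference lies in the subtree rooted at $v$.

*Proof.* A node that precedes $v$ is either an ancestor of $v$ or ends by $a_v$. This gives (i).

Before position $u$, the labels $j(u)$ and $j(v)$ differ exactly at the marked ancestors of $u$ that are not ancestors of $v$. At such a position $j(v)$ has the larger digit. At position $u$, the label $j(u)$ has digit 1. The label $j(v)$ has digit 2 there if $u$ is marked and is not an ancestor of $v$, and digit 0 otherwise. This gives (ii).

A node preceding $v$ is an ancestor of $v$ exactly when it is an ancestor of $v'$. This gives (iii). □

**The functions.** Let $\Gamma\ge\nu\rho_G$ be an integer multiple of $1/h$. A *slot* is a pair $\sigma=(v,t)$, where $t\in I_v$ is an odd multiple of $1/(2\Gamma)$. We call $t$ its *time*. If $v$ is in group $g$, put $\rho_\sigma=\rho_g$. Each slot is *occupied* independently with probability $\rho_\sigma/\Gamma$, which we call its *mass*. Let $(e_\sigma)$ be a uniformly random orthonormal family in $\mathbb R^D$, with $D$ chosen later. Marks, occupancies and vectors are independent.

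The variable is $x=(\theta,y)\in\mathbb R^J\times\mathbb R^D$. Put $\mu(\theta)=\max\{0,\max_j(-\theta_j)\}$ and

$$\alpha_u=\frac{\Lambda}{2\nu}\big(\theta_{j(u)}+\mu(\theta)\big)\ge0,\qquad\Psi(v,t)=t+\sum_{u\in\mathcal A(v)}\alpha_u(t-a_u+h).\tag{6}$$

The *piece* of the slot $\sigma=(v,t)$ is

$$P_\sigma(\theta,\xi)=5-\Psi(v,t)+\Lambda\mu(\theta)-\xi_\sigma/\rho_\sigma.$$

Write $s_u=\Lambda(t-a_u+h)/(2\nu)$ for $u\in\mathcal A(v)$. Then $s_u>0$, $\sum s_u\le\Lambda$, and

$$-\Psi(v,t)+\Lambda\mu(\theta)=-t-\sum s_u\theta_{j(u)}+\Big(\Lambda-\sum s_u\Big)\mu(\theta).\tag{7}$$

So $P_\sigma$ is convex, and it is $\Lambda$-Lipschitz in $\theta$ for the maximum norm. Set $R=25\sqrt{r\rho^3}$ and

$$\Phi(\theta,\xi,\xi_0)=\max\Big\{\frac3\rho(\xi_0-R-p-1)-1,\ \max_{\sigma\text{ occupied}}P_\sigma(\theta,\xi)\Big\},$$

$$c(x)=\bar\Phi\big(\theta,\ (e_\sigma^Ty)_\sigma,\ \sqrt{1+\|x\|^2}\big),$$

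with $\bar\Phi$ as in Lemma 1. The function $\Phi$ is $(3/\rho)$-Lipschitz and nondecreasing in $\xi_0$. The derivatives of positive order of $\sqrt{1+\|x\|^2}$ are bounded independently of the dimension. Hence $c$ is convex, and by Lemma 1 and the chain rule it satisfies A1 with

$$L=C_p/\rho,$$

where $C_p\ge2$ depends only on $p$.

The first term of $\Phi$ grows faster in $\|x\|$ than every piece. So there is a radius $\bar R$, independent of $D$ and of the random data, such that near any $x$ with $\|x\|\ge\bar R$ the pieces do not affect $c$, and $c(x)>1$.

Put $W=144\nu^5+2$. We use two test problems. Both have the constraints

$$c(x)\le0,\qquad(\|x\|^2-R^2)/\rho\le0.$$

- The *linear problem* has $f=\sum_jW^j\Lambda\theta_j$ and the further constraints $-JW^J\Lambda\theta_j\le0$ for $1\le j\le J$.
- The *quadratic problem* has $f=\sum_jW^j(\Lambda\theta_j)^2$ and no further constraint.

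**Lemma 5.** With probability at least $9/10$, both problems satisfy A2 and Slater's condition, and every 1-solution satisfies

$$\Psi(v,t)-\Lambda\mu(\theta)\le2\quad\text{for all slots }(v,t)\text{ with }v\text{ uncovered}.\tag{8}$$

*Proof.* Define $\hat x=(\hat\theta,\hat y)$ as follows. Put $\hat\theta_{j(u)}=12\nu/(\Lambda h)$ for each marked $u$, and let the other coordinates of $\hat\theta$ vanish. Put $\hat y=\sum6\rho_\sigma e_\sigma$, summed over the occupied slots of uncovered nodes.

If $v$ is covered, its highest marked ancestor belongs to $\mathcal A(v)$ and contributes at least 6 to $\Psi(v,t)$. Thus every occupied piece is at most $-1$ at $\hat x$. The noise $U$ has coordinates in $[0,p]$, and at $\hat x$ it can only lower the pieces.

By (5), $\|\hat\theta\|^2\le144\nu^5r^6\rho^2\le144r\rho^3$. A node of group $g$ is uncovered with probability at most $e^{-7g}$. Therefore

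$$E\|\hat y\|^2\le36\sum_ge^{-7g}d_g\rho_g^3=36r\rho^3\sum_g(256e^{-7})^g\le48r\rho^3.$$

By Markov's inequality, with probability at least $9/10$ we have $\|\hat x\|^2\le624r\rho^3<R^2$, and then $c(\hat x)\le-1$. In that case the feasible set is a nonempty compact subset of the ball of radius $R$. Increasing $\hat\theta$ slightly gives a strictly feasible point.

Let $j_0$ be the largest label of a marked node. Since $\Lambda\hat\theta_j\le12\nu^2$, both problems have $f^*\le(W-2)W^{j_0}$. At a 1-solution the negative terms of $f$, if there are any, sum to at least $-1$. So each term of $f$ is at most $W^{j_0+1}$, and $\Lambda\theta_j\le1$ for all $j>j_0$.

Let $v$ be uncovered and $u\in\mathcal A(v)$. Then neither $u$ nor any ancestor of $u$ is marked. Hence $u\in\mathcal A(u')$ for every later node $u'$, while no marked node belongs to $\mathcal A(u)$. Lemma 4(ii) gives $j(u)>j_0$. Now (7) gives (8). □

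**The exploration.** Fix a method, and count its output as its last query. Let $N$ bound the total number of queries. We simulate the oracle while disclosing the random data gradually. To *reveal* a slot is to disclose its occupancy and its vector.

The simulation keeps a *front* $F$, initially 0. Whenever $F$ increases, all slots with $t<F$ and the marks of all nodes with $b_v\le F$ are revealed. A node is *current* if $F\in I_v$, and *future* if $a_v>F$. On a query $x=(\theta,y)$ we repeat the following steps.

1. Stop if no slot is hidden. Otherwise take the hidden slot with the smallest value of $\Psi$, breaking ties by a fixed order.
2. Stop if this value exceeds $\Psi(\sigma)+\kappa/\rho_\sigma$ for some occupied slot $\sigma$ examined during this query.
3. Otherwise reveal the slot. We say that it is *examined*. If it is the last slot of its node $v$, reveal the mark of $v$. If $v$ is then found to be marked, set $F=b_v$.

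We then answer the query as though the revealed occupied slots were the only occupied ones.

The function $\Psi(v,\cdot)$ is affine, with slope

$$M_v=1+\sum_{u\in\mathcal A(v)}\alpha_u\ge1.$$

So the slots of a node are examined in order of time. Call a node *finished* if none of its slots is hidden. A finished current node is unmarked. In particular, the current leaf is never finished.

**Lemma 6.** The slot selected in step 1 belongs to a current node. This selection and the simulated answers are determined by the query and the revealed data.

*Proof.* Every hidden slot belongs to a current or a future node. Let $v$ be future. Let $u_0$ be the current child of the lowest current ancestor of $v$, so that $b_{u_0}\le a_v$. Let $u$ be the first unfinished node on the path from $u_0$ to the current leaf.

The nodes before $u$ on this path are unmarked. Hence every marked ancestor of $u$ is an ancestor of $v$, and $\mathcal A(u)\subseteq\mathcal A(v)$. By (6), every slot of $v$ has a larger value of $\Psi$ than every slot of $u$. Since $u$ has a hidden slot, no slot of $v$ is selected. The second assertion follows from Lemma 4(i). □

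Consequently, given the history of the simulation, the hidden marks and occupancies keep their original independent laws. The hidden vectors form a uniformly random orthonormal family orthogonal to the revealed ones.

**Lemma 7.** If $D$ is large enough, independently of the method, there is an event of probability at least $9/10$ on which the following statements hold.

(i) All simulated answers equal the true answers.

(ii) If a query satisfies (8) and $c(x)\le1$, then $F=1$ after that query.

*Proof.* Let $S$ be the number of slots. Consider the event that $|e_\sigma^Ty|\le r^{-3}$ for every query with $\|x\|<\bar R$ and every slot $\sigma$ hidden before that query. By Chebyshev's inequality it fails with probability at most $NS\bar R^2r^6/(D-S)$. Choose $D$ so that this is at most $1/10$. Queries with $\|x\|\ge\bar R$ need no further attention.

Take a query with $\|x\|<\bar R$, a point within distance $r^{-3}$ of it, and any value of the noise $U$. At the resulting argument of $\Phi$, the piece of a previously hidden slot $\sigma$ equals

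$$5-\Psi(\sigma)+\Lambda\mu(\theta)+\delta_\sigma,\qquad-(p+3)\Lambda-p/\rho_\sigma\le\delta_\sigma\le(p+3)\Lambda.\tag{9}$$

Here $\Psi$ and $\mu$ are evaluated at the query. The change in $\theta$ contributes at most $(p+1)\Lambda$ in absolute value, and the inner product with $e_\sigma$ contributes at most $2\Lambda$. The noise in $\xi_\sigma$ lowers the piece by at most $p/\rho_\sigma$.

Suppose that slots remain hidden after the query. Then some occupied slot $\sigma$ was examined during it, and $\Psi(\sigma')>\Psi(\sigma)+\kappa/\rho_\sigma$ for every hidden $\sigma'$. Since $\Lambda\le1/\rho_\sigma$, (9) shows that the piece of $\sigma$ dominates all hidden pieces. Deleting them does not change $c$ near $x$. This proves (i).

If $F<1$ after the query, the highest unfinished current node is uncovered and has a hidden slot. So (8) gives $\Psi(\sigma)-\Lambda\mu(\theta)\le2$. By (9), $c(x)\ge3-\kappa/\rho>1$. This proves (ii). □

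It remains to show that the front moves slowly. When a slot $(v,t)$ of group $g$ is examined, give it the *weight*

$$\frac{\rho_g}{\Gamma}\cdot\frac{t-F}{|I_v|},$$

using the value of $F$ just before the examination. The second factor, the *lead*, lies in $[0,1]$. The next lemma is the central estimate. It holds because a large lead at one node forces a larger slope $M_v$ at the nodes examined below it.

**Lemma 8.** For each group $g$, the expected total weight of the slots of that group examined during one query is at most $18\kappa$.

*Proof.* Consider first the slots of group $g$ examined up to and including the first occupied one. Their expected total mass equals the expected number of occupied slots among them, which is at most 1.

Suppose that an occupied slot of group $g$ is found, and let $F_0$ be the front just before it is examined. All slots examined later in this query have their values of $\Psi$ in an interval of length $\delta=\kappa/\rho_g$. Call those in group $g$ *late*. The late slots of a node $v$ have total mass at most $\kappa/M_v+\rho_g/\Gamma$. The terms $\rho_g/\Gamma$ sum to at most 1 over all nodes, so we account only for the terms $\kappa/M_v$.

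Case 1. The node $v$ has $a_v>F_0$. When $(v,t)$ is examined, all slots of $v$ with times in $(F,t]$ are late. Hence $t-F\le\delta+1/\Gamma\le2\delta$. By (5), the lead is at most $2\delta/h\le1/\nu$. These nodes contribute at most $\kappa$ in total.

Case 2. The interval of the node contains $F_0$. List the nodes of this kind that have late slots as $v_1,\dots,v_l$, from the top down. Let $t_i$ be the time of the last late slot of $v_i$. Write $I_i=I_{v_i}$, $M_i=M_{v_i}$ and $\lambda_i=(t_i-F_0)/|I_i|\le1$. These nodes contribute at most $\kappa\Sigma$, where $\Sigma=\sum_i\lambda_i/M_i$.

By (6) and Lemma 4(iii), $M_{i+1}\ge M_i$ and

$$\Psi(v_{i+1},t_{i+1})\le\Psi(v_i,t_i)-M_i(t_i-t_{i+1})+2|I_i|(M_{i+1}-M_i).$$

The two values of $\Psi$ differ by at most $\delta$, and $|I_{i+1}|\le|I_i|/2$. Therefore

$$\lambda_i\le\frac{\lambda_{i+1}}2+\frac\delta h+\frac{2(M_{i+1}-M_i)}{M_i}.\tag{10}$$

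We claim that

$$\frac{\lambda_i}{M_i}\le\frac34\,\frac{\lambda_{i+1}}{M_{i+1}}+\frac\delta h+3\Big(\frac1{M_i}-\frac1{M_{i+1}}\Big).\tag{11}$$

If $M_{i+1}\le\frac32M_i$, this follows by dividing (10) by $M_i$. Otherwise the last term of (11) is at least $1/M_i$, which suffices.

Sum (11) over $i<l$ and add $\lambda_l/M_l\le3/M_l$. This gives $\Sigma\le\frac34\Sigma+\nu\delta/h+3$, so $\Sigma\le16$. The expected total weight is thus at most $2+17\kappa\le18\kappa$. □

**Lemma 9.** After $N$ queries, $E\,F\le84\sqrt{\kappa N/(r\rho)}$.

*Proof.* If the last slot of $v$ is examined, let $Z_v$ be the value of $b_v-F$ just before that examination. Otherwise put $Z_v=0$. The mark of $v$ is still hidden at that moment, and the front advances by $Z_v$ exactly when $v$ is marked. Hence

$$E\,F=\sum_gq_g\sum_{v\text{ in group }g}E\,Z_v.$$

Every slot of $v$ with time in $[b_v-Z_v,b_v)$ was examined while the front was at most $b_v-Z_v$. If $v$ is in group $g$, the weights of these slots therefore sum to at least $\rho_gZ_v^2/(2|I_v|)$. By Lemma 8,

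$$\sum_{v\text{ in group }g}E\,Z_v^2/|I_v|\le36\kappa N/\rho_g.$$

The lengths $|I_v|$ in group $g$ sum to $d_g$. The Cauchy–Schwarz inequality now gives

$$E\,F\le\sum_g\frac7{d_g}\sqrt{\frac{36\kappa Nd_g}{\rho_g}}=42\sqrt{\frac{\kappa N}{r\rho}}\ \sum_g2^{-g}.\qquad□$$

**Theorem 2.** For each $p\ge1$ there are constants $\gamma_p>0$ and $K_p$ with the following property. Let $L,R,\varepsilon$ satisfy $K\ge K_p$. In some dimension $n$, depending only on $p$ and $K$, consider any randomized method that makes at most

$$\gamma_pK(\log K)^{2p/(3p+1)}$$

queries. Then there is a problem (1) with a linear objective, satisfying A1, A2 and Slater's condition, on which the method returns an $\varepsilon$-solution with probability less than $1/4$.

*Proof.* Use the linear problem with $\varepsilon=1$, and suppose that $N\le r\rho/(840^2\kappa)$. By Lemma 9, the simulation reaches $F=1$ with probability at most $1/10$. By Lemma 7, the probability that the event of Lemma 5 occurs and the method returns a 1-solution is at most $2/10$. The event of Lemma 5 has probability at least $9/10$ and is independent of the method's random bits. So on some problem in that event, the success probability is at most $2/9$.

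It remains to choose the parameters. Since $L=C_p/\rho$ and $R=25\sqrt{r\rho^3}$,

$$K=C_p'\,\rho\,r^{(p+1)/(3p+1)},\qquad\text{and hence}\qquad r\rho=K\,r^{2p/(3p+1)}/C_p',\tag{12}$$

where $C_p'$ depends only on $p$. Given $K$, let $r$ be the largest power of 2 not exceeding $\frac1{25}\log_2K$, and define $\rho$ by (12). Then (5) holds for large $K$, and (12) gives the stated bound. Rescaling the variables and the function values produces any prescribed $L,R,\varepsilon$ with the same $K$. □

**Theorem 3.** Theorem 2 also holds, with $\log\log\log K$ in place of $\log K$, for problems with $m=2$ whose objective is a convex quadratic form with $\|\nabla^2f\|\le LR^{p-1}$.

*Proof.* Use the quadratic problem. Let $r$ be the largest power of 2 not exceeding $\frac14\log_2\log_2\log_2K$, and define $\rho$ by (12). Then $\nu\le(\log_2\log_2K)^{1/2}$, so $\log(W^J)=3^\nu\log W=o(\log K)$. For large $K$, (5) holds and $W^J\le\rho$. Thus

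$$\|\nabla^2f\|=2W^J\Lambda^2\le2/\rho\le L\le LR^{p-1}.$$

In particular A1 holds. The condition $\|\nabla^2f\|\le LR^{p-1}$ is preserved by rescaling. The rest of the proof of Theorem 2 is unchanged. □

**Remark.** For $p\ge2$ every convex quadratic satisfies A1. So the full bound of Theorem 2 then holds with $m=2$ and a quadratic objective of unrestricted size. Moreover, the proof of Lemma 7 gives agreement in a neighbourhood of each query. Both lower bounds therefore persist if a query returns any other local information about the functions.

## References

1. H. Wang, D. Pu, *A modified nonmonotone filter trust region method for solving inequality constrained programming*, J. Appl. Math. & Informatics **29** (2011) 573–585.
2. R. Fletcher, S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program. **91** (2002) 239–269.
3. J.V. Burke, S.P. Han, *A robust sequential quadratic programming method*, Math. Program. **43** (1989) 277–303.
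4. Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.
5. D. Kovalev, A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, NeurIPS (2022).
6. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford, *Optimal and adaptive Monteiro–Svaiter acceleration*, NeurIPS (2022).
7. A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
8. Y. Arjevani, O. Shamir, R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. **178** (2019) 327–360.
9. A. Garg, R. Kothari, P. Netrapalli, S. Sherif, *Near-optimal lower bounds for convex optimization for all orders of smoothness*, NeurIPS (2021).
10. Z. Zhang, G. Lan, *Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization*, arXiv:2210.05807.
11. Q. Deng, G. Lan, Z. Lin, *Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization*, arXiv:2412.06319.
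12. H. Zhang, L. Chen, J. Xu, J. Zhang, *Functionally constrained algorithm solves convex simple bilevel problems*, arXiv:2409.06530.
13. N. Doikov, Y. Nesterov, *High-order optimization methods for fully composite problems*, SIAM J. Optim. **32** (2022) 2402–2427.
14. C. Guzmán, A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015) 1–14.
15. N. Agarwal, E. Hazan, *Lower bounds for higher-order convex optimization*, COLT (2018).
16. B. Woodworth, N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS (2016).
17. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, *Acceleration with a ball optimization oracle*, NeurIPS (2020).
18. R.D.C. Monteiro, B.F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. **23** (2013) 1092–1125.
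19. R. Bayer, E. McCreight, *Organization and maintenance of large ordered indexes*, Acta Informatica **1** (1972) 173–189.
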